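\documentclass{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathscr G}
\newcommand{\J}{\mathscr J}
\newcommand{\I}{\mathscr I}
\newcommand{\Pn}{\mathscr P_n}
\newcommand{\Qn}{\mathscr Q_n}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Control of multiphase problems: a short proof]
{Optimal control of one-dimensional multiphase free boundary problems:
a short proof of existence and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multiphase Stefan problem, optimal control, finite differences,
energy estimate, convergence in functional, convergence in control}
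\subjclass[2020]{35R35, 35K20, 49J20, 65M06, 65M12}

\begin{abstract}
We give a short, self-contained proof of the theorems of Abdulla and Cosgrove on
boundary flux control of a one-dimensional multiphase Stefan type problem. An
optimal control exists, the minimal values of the finite difference problems
converge, and so do their minimizers and states along subsequences. The proof
rests on one energy inequality for the total flux and uses neither a maximum
principle nor an adjoint problem. The coefficients are bounded, the diffusion
and drift coefficients have time derivatives in $L_1(0,T;L_\infty)$, the initial
and boundary data lie in $W_2^1$, and there is no initial mushy region. The
states converge uniformly for any ratio of the steps $h$ and $\tau$, and weakly
in $W_2^{1,1}$ of the whole domain when $h^2=O(\tau)$. The original statement
omits this last condition; we show that it cannot be weakened for general data.
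\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimal Control Problem}
Fix $\ell,T,R>0$ and put $D=(0,\ell)\times(0,T)$. \emph{Problem $\mathcal S$}
is to minimize
\[
\J(g)=\|v(\cdot,T;g)-\omega\|_{L_2(0,\ell)}^2
\quad\text{over}\quad
\G_R=\{g\in W_2^1(0,T):\|g\|_{W_2^1(0,T)}\le R\},
\]
where the state $v=v(x,t;g)$ is determined by
\begin{gather}
\partial_t\beta(v)-(av_x+bv)_x+cv\ni f\quad\text{in }D,
\qquad v(\cdot,0)=\Phi,\label{pde}\\
(av_x+bv)|_{x=0}=g,\qquad (av_x+bv)|_{x=\ell}=p.\label{bc}
\end{gather}
Here $a,b,c,f$ depend on $(x,t)$, and $\beta$ is the maximal monotone graph
\begin{equation}\label{beta}
\beta(r)=\gamma(r)+\sum_{j=1}^N\nu_jH(r-v^j),\qquad
\gamma(r)-\gamma(s)\ge\bar b\,(r-s)\quad\text{for }r\ge s,
\end{equation}
with $\gamma$ continuous, $\bar b>0$, $\nu_j>0$, and $H$ the Heaviside graph,
$H(0)=[0,1]$. We write $\beta(r)=[\beta^-(r),\beta^+(r)]$.

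In thermal language, $v$ is the temperature and $\beta(v)$ the enthalpy of a
material that changes phase at the temperatures $v^j$, with latent heats
$\nu_j$. One steers the final temperature towards $\omega$ by means of the flux
through the left end.

The enthalpy formulation goes back to Oleinik \cite{Ol} and Kamenomostskaya
\cite{Ka}; see also \cite[Chapter V, \S9]{LSU}. Difference schemes with a
smoothed enthalpy appear in \cite{BSU}, and the approximation of two-phase
boundary control problems is studied in \cite{NT}. The discrete control
framework used below is due to Abdulla and Poggi \cite{AP1}, who treated $a=1$,
$b=c=0$. Abdulla and Cosgrove \cite{AC1} carried it over to Problem
$\mathcal S$, and multidimensional versions are given in \cite{AP2,AC2}. Droniou
and Eymard \cite{DE} prove uniform-in-time convergence for a general class of
schemes for degenerate parabolic equations.

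Our aim is a simpler proof of the main results of \cite{AC1}, Theorems 2.1 and
2.2 there. The only earlier proof known to us is the original one, which refers
to \cite{AP1} for several steps. It constructs the discrete state by successive
approximations and proves uniqueness through a regularized adjoint problem. It
then establishes a weighted discrete maximum principle, which is used to control
the boundary terms of a $W_2^{1,1}$ estimate. Finally, it proves weak continuity
of $\J$ and verifies an approximation criterion of Vasil'ev.

The main simplification is the choice of energy. As in \cite{AC1}, we test the
scheme with the time difference of the solution, but the quantity we follow is
the discrete form of
\begin{equation}\label{idea}
\int_0^\ell\Big(v^2+\frac{(av_x+bv-G)^2}{a}\Big)dx,
\qquad G=g+(p-g)\frac x\ell .
\end{equation}
The drift and the boundary data sit inside the square. Hence no boundary terms
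appear, the coefficients are never differentiated in $x$, and the maximum
principle is not needed. In one dimension the resulting estimate gives uniform
convergence of the states, which makes the limits in $\beta$ and in the cost
immediate.

The other steps use classical devices. The discrete state is found by shooting.
Uniqueness comes from Oleinik's time-integrated test function (see
\cite[Chapter 5]{Va}). We estimate separately the change of energy due to the
state and that due to the coefficients, as is usual for time-dependent convex
energies \cite{Ke}. The last step is the standard argument for convergence of
minima in $\Gamma$-convergence \cite{DM}, and it produces the optimal control as
well. Only textbook facts of real analysis and Sobolev space theory are used
without proof.

Two points in the statements of \cite{AC1} must be corrected. The first is a
quantifier in the definition of a weak solution (Remark~\ref{mushy}). The second
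is the weak convergence of the states in $W_2^{1,1}(D)$, which is false on some
of the grids allowed there (Proposition~\ref{sharp}). We prove that assertion
under the sharp condition on the grid, and all the others on arbitrary grids.

\subsection{Notation}
$W_2^1$ is the usual Sobolev space on an interval, with
$\|g\|_{W_2^1}^2=\|g\|_{L_2}^2+\|g'\|_{L_2}^2$. The Hilbert space $W_2^{1,0}(D)$
consists of the functions with $u,u_x\in L_2(D)$, and $W_2^{1,1}(D)$ of those
with $u,u_x,u_t\in L_2(D)$. The letter $C$ denotes positive constants that
depend on the data and on $R$, but not on the grid or the control.

\subsection{Weak Solution of the Free Boundary Problem}
Under the assumptions of Section~\ref{main}, $\beta(\Phi)$ is bounded and is
single-valued almost everywhere.

\begin{definition}\label{weakdef}
A function $v\in W_2^{1,1}(D)\cap L_\infty(D)$ is a \emph{weak solution} of
\eqref{pde}--\eqref{bc} if there is a measurable $B$, with $B\in\beta(v)$ a.e.,
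such that
\begin{multline}\label{weak}
\int_D\big[-B\psi_t+(av_x+bv)\psi_x+(cv-f)\psi\big]\,dx\,dt\\
=\int_0^\ell\beta(\Phi)\psi(x,0)\,dx
+\int_0^T\big[p\,\psi(\ell,t)-g\,\psi(0,t)\big]\,dt
\end{multline}
for all $\psi\in W_2^{1,1}(D)$ with $\psi(\cdot,T)=0$.
\end{definition}

\begin{remark}\label{mushy}
In \cite{AC1} the identity is required for \emph{every} selection $B$ of
$\beta(v)$. The sequel \cite{AC2} asks for \emph{some} selection, as we do. A
solution in the first sense is one in the second, so by Lemma~\ref{unique} the
two agree whenever the first exists. But the first need not exist, because
heating can create a mushy region (cf.\ \cite{BMP}). For example, let
$\beta(r)=r+H(r)$, $a=f=1$, $b=c=g=p=0$, $\Phi=-1$ and $T=2$. Then
$v=\min(t-1,0)$, $B=t-1$ satisfy \eqref{weak}. By Lemma~\ref{unique} no other
pair does, although $\beta(v)=[0,1]$ on half of $D$.
\end{remark}

\subsection{Discrete Optimal Control Problem}
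We use the scheme of \cite{AC1}. Let $\tau=T/n$, $t_k=k\tau$, $h=\ell/m$,
$x_i=ih$, where $m=m(n)\to\infty$ as $n\to\infty$. For $0\le i<m$ and
$1\le k\le n$, let $a_{ik},b_{ik},c_{ik},f_{ik}$ be the means of $a,b,c,f$ over
the cell $D_{ik}=(x_i,x_{i+1})\times(t_{k-1},t_k)$. They form vectors
$a_k,b_k,c_k,f_k\in\R^m$. Let $\Phi_i$ be the mean of $\Phi$ over
$(x_i,x_{i+1})$, and $\Phi_m=\Phi(\ell)$. Operations on vectors are
componentwise, and
\[
u_{ix}=\frac{u_{i+1}-u_i}h,\quad
u_{\bar t}(k)=\frac{u(k)-u(k-1)}\tau,\quad
(u,\eta)=\sum_{i=0}^{m-1}hu_i\eta_i,\quad \|u\|^2=(u,u).
\]
Note that $\|u\|$ does not involve the last component of $u\in\R^{m+1}$.

The discrete control set $\G_R^n$ consists of the vectors
$[g]_n=(g_0,\dots,g_n)$ with
\[
\sum_{k=1}^n\tau\big(g_k^2+g_{k\bar t}^2\big)\le R^2,
\qquad g_{k\bar t}=\frac{g_k-g_{k-1}}\tau .
\]
We denote by $g^n=\Pn([g]_n)$ the piecewise linear function with
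$g^n(t_k)=g_k$, and by $g_k^n$, $p_k$ the means of $g^n$, $p$ over
$(t_{k-1},t_k)$. For $g\in\G_R$, extended by $g(0)$ to $t<0$, the vector
$\Qn(g)$ consists of the means of $g$ over $(t_{k-1},t_k)$, $0\le k\le n$.

Let $\beta_n$ be the convolution of $\beta$ with a smooth nonnegative kernel of
integral one supported in $[-1/n,1/n]$. It is continuous, and by \eqref{beta},
for all $r\ge s$,
\begin{equation}\label{betan}
\beta_n(r)-\beta_n(s)\ge\bar b\,(r-s),\qquad
\beta^-(r-\tfrac1n)\le\beta_n(r)\le\beta^+(r+\tfrac1n).
\end{equation}

A \emph{discrete state vector} for $[g]_n$ is a family
$v(0),\dots,v(n)\in\R^{m+1}$ such that $v_i(0)=\Phi_i$ and, for $1\le k\le n$
and all $\eta\in\R^{m+1}$,
\begin{equation}\label{scheme}
\big(\beta_n(v(k))_{\bar t}+c_kv(k)-f_k,\eta\big)
+\big(a_kv_x(k)+b_kv(k),\eta_x\big)=p_k\eta_m-g_k^n\eta_0 .
\end{equation}
\emph{Problem $\mathcal S_n$} is to minimize
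\[
\I_n([g]_n)=\sum_{i=1}^mh\,\big(v_i(n)-\omega_i\big)^2
\]
over $\G_R^n$. Here $\omega_i$ is the mean of $\omega$ over $(x_{i-1},x_i)$. Any
other values may be used, provided the step functions equal to $\omega_i$ on
$(x_{i-1},x_i)$ tend to $\omega$ in $L_2(0,\ell)$.

Finally, $\hat v^\tau$ is the continuous function on $\overline D$ that is
bilinear on each cell and has $\hat v^\tau(x_i,t_k)=v_i(k)$. On $D_{ik}$ we also
put $v^\tau(x,t)=\hat v^\tau(x,t_k)$ and $\tilde v(x,t)=v_i(k)$.

\section{Main Results}\label{main}

Our standing assumptions are \eqref{beta} and
\begin{equation}\label{data}
\begin{gathered}
a,b,c,f\in L_\infty(D),\qquad a\ge a_0>0,\\
|a_t(x,t)|+|b_t(x,t)|\le\mu(t)\ \text{ a.e., for some }\mu\in L_1(0,T),\\
p\in W_2^1(0,T),\qquad \Phi\in W_2^1(0,\ell),\qquad \omega\in L_2(0,\ell),\\
\operatorname{meas}\{x:\Phi(x)=v^j\}=0,\qquad j=1,\dots,N,
\end{gathered}
\end{equation}
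where $a_t,b_t$ are weak derivatives. In \cite{AC1} it is assumed in addition
that $a_x,b_x\in L_\infty(D)$, that $\gamma$ is Lipschitz, and that
$h/\tau\ge8\|b\|_{L_\infty}/\bar b$. We need none of these. Put
$\J_*=\inf_{\G_R}\J$ and $\I_{n*}=\inf_{\G_R^n}\I_n$.

\begin{theorem}\label{existence}
Assume \eqref{beta} and \eqref{data}. For each $g\in\G_R$, problem
\eqref{pde}--\eqref{bc} has exactly one weak solution, and it is continuous on
$\overline D$. The set of optimal controls $\G_*=\{g\in\G_R:\J(g)=\J_*\}$ is
nonempty.
\end{theorem}

\begin{theorem}\label{convergence}
Assume \eqref{beta} and \eqref{data}, and let $m(n)\to\infty$ at any rate. Then
\[
\lim_{n\to\infty}\I_{n*}=\J_* .
\]
Let $[g]_n\in\G_R^n$ satisfy $\I_n([g]_n)-\I_{n*}\to0$. Then every subsequence
of $g^n=\Pn([g]_n)$ has a further subsequence converging to some $g_*\in\G_*$
weakly in $W_2^1(0,T)$ and uniformly, hence also in $L_2(0,T)$. Along it, the
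interpolations $\hat v^\tau$ of the discrete states converge to
$v(\cdot,\cdot\,;g_*)\in W_2^{1,1}(D)\cap L_\infty(D)$
\begin{enumerate}
\item[(i)] uniformly on $\overline D$, hence in $L_2(D)$ and almost everywhere;
\item[(ii)] weakly in $W_2^{1,1}((0,\ell')\times(0,T))$ for every
$\ell'\in(0,\ell)$;
\item[(iii)] weakly in $W_2^{1,1}(D)$ if $h^2=O(\tau)$, and more generally
whenever they are bounded in that space.
\end{enumerate}
\end{theorem}

Weakly convergent sequences are bounded, so (iii) covers every case in which its
conclusion can hold. In \cite{AC1} that conclusion is stated with no upper bound
on $h^2/\tau$. The next proposition shows that such a bound is needed. In it
$b=0$, so the grid condition of \cite{AC1} holds trivially.

\begin{proposition}\label{sharp}
Let $a=1$ and $b=c=f=0$, and let $[g]_n\in\G_R^n$ be arbitrary.
\begin{enumerate}
\item[(a)] If $p=1$, $\Phi$ is a constant different from all $v^j$, and
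$m=\lceil n^{1/4}\rceil$, then $\|\hat v^\tau\|_{W_2^{1,1}(D)}\to\infty$. Thus
no subsequence converges weakly in $W_2^{1,1}(D)$.
\item[(b)] If $p=0$ and $h^2/\tau$ is unbounded, then $\hat v^\tau$ is unbounded
in $W_2^{1,1}(D)$ for some $\Phi$ satisfying \eqref{data}.
\end{enumerate}
\end{proposition}

\section{Preliminary Results}

\begin{lemma}\label{shooting}
If $\tau\|c\|_{L_\infty}<\bar b$ and $h\|b\|_{L_\infty}\le a_0$, in particular
for all large $n$, then every $[g]_n$ has exactly one discrete state vector.
\end{lemma}

\begin{proof}
Suppose that $v(k-1)$ is known. By \eqref{betan}, each function
\[
\varphi_i(r)=\tau^{-1}\big(\beta_n(r)-\beta_n(v_i(k-1))\big)+c_{ik}r-f_{ik}
\]
is a continuous increasing bijection of $\R$. Write $u=v(k)$,
$q_i=a_{ik}u_{ix}+b_{ik}u_i$ and $q_{-1}=g_k^n$. Comparing the coefficients of
$\eta_0,\dots,\eta_m$, we see that \eqref{scheme} amounts to the recursion
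\[
q_i=q_{i-1}+h\varphi_i(u_i),\qquad
u_{i+1}=\Big(1-\frac{hb_{ik}}{a_{ik}}\Big)u_i+\frac h{a_{ik}}\,q_i
\qquad(0\le i<m)
\]
with the end condition $q_{m-1}=p_k$. By induction, the recursion determines all
$q_i$ and $u_i$ as continuous nondecreasing functions of $u_0$. Hence
$q_{m-1}=g_k^n+h\varphi_0(u_0)+h\sum_{i=1}^{m-1}\varphi_i(u_i)$ is an increasing
bijection of $\R$ as a function of $u_0$. Exactly one $u_0$ meets the end
condition.
\end{proof}

The following elementary bounds are essentially those of \cite[Lemma 3]{AP1}.

\begin{lemma}\label{maps}
\textup{(a)} If $[g]_n\in\G_R^n$, then $\|g^n\|_{W_2^1(0,T)}\le(1+\tau)R$.
Consequently, any sequence of such $g^n$ with $n\to\infty$ has a subsequence
converging to an element of $\G_R$, weakly in $W_2^1(0,T)$ and uniformly.

\textup{(b)} If $g\in\G_R$, then $\Qn(g)\in\G_R^n$ and $\Pn(\Qn(g))\to g$
uniformly.
\end{lemma}

\begin{proof}
(a) Let $\bar g=g_k$ on $(t_{k-1},t_k)$. The pair $(\bar g,(g^n)')$ has norm at
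most $R$ in $L_2\times L_2$, and $|g^n-\bar g|\le\tau|(g^n)'|$. This gives the
bound. The rest follows from the compact embedding $W_2^1(0,T)\subset C[0,T]$
and the weak lower semicontinuity of the norm.

(b) For $[g]_n=\Qn(g)$ we have
$g_{k\bar t}=\tau^{-2}\int_0^\tau\!\int_{t_{k-1}}^{t_k}g'(t-s)\,dt\,ds$.
Jensen's inequality gives $\sum_{k=1}^n\tau g_{k\bar t}^2\le\|g'\|_{L_2}^2$ and
$\sum_{k=1}^n\tau g_k^2\le\|g\|_{L_2}^2$. The convergence follows from the
uniform continuity of $g$.
\end{proof}

\begin{lemma}\label{unique}
For a given $g$, at most one pair $(v,B)$ satisfies Definition~\ref{weakdef}.
\end{lemma}

\begin{proof}
Let $(z,w)$ be the difference of two such pairs. Then $w$ is bounded, and
$wz\ge\bar bz^2$ by \eqref{beta}. Put
\[
W(x,t)=\int_0^t(az_x+bz)\,d\theta,\qquad K(x,t)=\int_0^tcz\,d\theta .
\]
Subtract the two identities \eqref{weak} and take $\psi=\int_t^T\phi\,d\theta$
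with $\phi\in W_2^{1,0}(D)$. By Fubini's theorem,
\begin{equation}\label{integrated}
\int_D\big[(w+K)\phi+W\phi_x\big]\,dx\,dt=0 .
\end{equation}
Choose $\phi=z$ in $D_s=(0,\ell)\times(0,s)$ and $\phi=0$ elsewhere, and
substitute $z_x=(W_t-bz)/a$. For a.e.\ $x$, both $W$ and $a$ are absolutely
continuous in $t$, and $2WW_t/a=(W^2/a)_t+a_tW^2/a^2$. Therefore
\[
\int_{D_s}wz\,dx\,dt+\int_0^\ell\frac{W^2}{2a}(x,s)\,dx
=\int_{D_s}\Big[\Big(\frac{bW}a-K\Big)z-\frac{a_t}{2a^2}W^2\Big]dx\,dt .
\]
The integrand on the right is at most
$\frac{\bar b}2z^2+CK^2+C(1+\mu)W^2$, and
$\|K(\cdot,t)\|_{L_2(0,\ell)}\le C\|z\|_{L_2(D_t)}$. So the continuous function
$y(s)=\|z\|_{L_2(D_s)}^2+\|W(\cdot,s)\|_{L_2(0,\ell)}^2$ satisfies
\[
y(s)\le C\int_0^s(1+\mu(t))\,y(t)\,dt .
\]
Gronwall's inequality gives $z=0$. Then $W=K=0$, and \eqref{integrated} gives
$w=0$.
\end{proof}

\section{Proof of Main Results}

\subsection{Energy Estimate for the Discrete Problem}

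\begin{theorem}\label{energy}
For all large $n$ and all $[g]_n\in\G_R^n$, the discrete state vector satisfies
\begin{equation}\label{est}
\max_{0\le k\le n}\big(\|v(k)\|^2+\|v_x(k)\|^2\big)
+\sum_{k=1}^n\tau\|v_{\bar t}(k)\|^2
+\sum_{k=1}^n\tau^2\|v_{x\bar t}(k)\|^2\le C .
\end{equation}
\end{theorem}

\begin{proof}
Following \eqref{idea}, put $G_{ik}=g_k^n+(p_k-g_k^n)x_{i+1}/\ell$ and, for
$u\in\R^{m+1}$,
\[
F_k(u)=a_ku_x+b_ku-G_k,\qquad
E_k(u)=1+\|u\|^2+\big\|F_k(u)/\sqrt{a_k}\big\|^2 .
\]
By Lemma~\ref{maps}(a), $|g_k^n|+|p_k|+|G_{ik}|\le C$. Since
$u_x=(F_k(u)-b_ku+G_k)/a_k$, we have
\begin{equation}\label{equiv}
C^{-1}E_k(u)\le1+\|u\|^2+\|u_x\|^2\le CE_k(u).
\end{equation}

\emph{Step 1: changing the state.}
Fix $k$ and write $u=v(k)$, $d=v(k)-v(k-1)$, $F=F_k(u)$. Summation by parts
gives
\[
(G_k,\eta_x)=p_k\eta_m-g_k^n\eta_0-\ell^{-1}(p_k-g_k^n)\,(1,\eta).
\]
Thus \eqref{scheme} takes a form with no boundary terms:
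\[
\big(\beta_n(v(k))_{\bar t},\eta\big)+(F,\eta_x)=(r,\eta),
\qquad r=f_k-c_ku+\ell^{-1}(p_k-g_k^n).
\]
Taking $\eta=d$ and using \eqref{betan}, we get
\begin{equation}\label{test}
(F,d_x)\le(r,d)-\frac{\bar b}\tau\|d\|^2 .
\end{equation}
On the other hand, expanding the squares gives
\[
E_k(u)-E_k(u-d)=2(F,d_x)+2\Big(u+\frac{b_kF}{a_k},d\Big)
-\|d\|^2-\Big\|\frac{a_kd_x+b_kd}{\sqrt{a_k}}\Big\|^2 .
\]
As in \eqref{equiv}, the last two terms together are at most
$-C^{-1}\|d_x\|^2$. Insert \eqref{test} and use
\[
2\Big(r+u+\frac{b_kF}{a_k},d\Big)
\le\frac{\bar b}\tau\|d\|^2+\frac\tau{\bar b}\Big\|r+u+\frac{b_kF}{a_k}\Big\|^2
\le\frac{\bar b}\tau\|d\|^2+C\tau E_k(u).
\]
With $\Delta_k=\tau\|v_{\bar t}(k)\|^2+\tau^2\|v_{x\bar t}(k)\|^2
=\tau^{-1}\|d\|^2+\|d_x\|^2$, the result is
\begin{equation}\label{step1}
(1-C\tau)E_k(v(k))+C^{-1}\Delta_k\le E_k(v(k-1)).
\end{equation}

\emph{Step 2: changing the coefficients.}
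For $k\ge2$, each of $a_{ik},b_{ik},G_{ik}$ differs from its value at level
$k-1$ by at most
\[
\sigma_k=\int_{t_{k-2}}^{t_k}\big(\mu+|p'|+|(g^n)'|\big)\,dt,
\qquad\text{and}\qquad\sum_{k=2}^n\sigma_k\le C .
\]
When $a\ge a_0$ and $a,b,G$ are bounded, the partial derivatives of
$(a\xi+b\zeta-G)^2/a$ with respect to $a,b,G$ are bounded by
$C(1+\xi^2+\zeta^2)$. The mean value theorem and \eqref{equiv} now give
\begin{equation}\label{step2}
E_k(u)\le(1+C\sigma_k)E_{k-1}(u)\qquad\text{for all }u\in\R^{m+1}.
\end{equation}

\emph{Step 3: iteration.}
Put $Y_k=E_k(v(k))$ for $k\ge1$, $Y_0=E_1(v(0))$ and $\sigma_1=0$. The
difference $|\Phi_{i+1}-\Phi_i|$ is at most the integral of $|\Phi'|$ over
$(x_i,x_i+2h)\cap(0,\ell)$. Hence $\|v_x(0)\|\le2\|\Phi'\|_{L_2}$, and
$Y_0\le C$. By \eqref{step1} and \eqref{step2},
\begin{equation}\label{rec}
(1-C\tau)Y_k+C^{-1}\Delta_k\le(1+C\sigma_k)Y_{k-1},\qquad1\le k\le n.
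\end{equation}
For $C\tau\le1/2$ this implies $Y_k\le e^{2C\tau+C\sigma_k}Y_{k-1}$, so
$\max_kY_k\le C$. Summing \eqref{rec} then gives
$\sum_k\Delta_k\le CY_0+C\sum_k(\tau+\sigma_k)\le C$. In view of \eqref{equiv},
this proves \eqref{est}.
\end{proof}

\subsection{Convergence of the States and of the Control Problems}

\begin{theorem}\label{states}
Let $[g]_n\in\G_R^n$, where $n$ runs through an infinite set of integers, and
suppose that $g^n\to g\in\G_R$ uniformly. Then \eqref{pde}--\eqref{bc} has a
weak solution $v\in C(\overline D)$, the interpolations $\hat v^\tau$ converge
to $v$ as described in \textup{(i)--(iii)} of Theorem~\ref{convergence}, and
$\I_n([g]_n)\to\J(g)$.
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.}
By \eqref{est}, $\|\hat v^\tau(\cdot,t)\|_{W_2^1(0,\ell)}\le C$ for all $t$.
Since $\|v_{\bar t}(k)\|$ does not involve the node $i=m$, we work with
\[
u_n(x,t)=\hat v^\tau(\min\{x,\ell-h\},t),
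\]
which is the interpolation obtained by replacing $v_m(k)$ with $v_{m-1}(k)$.
From \eqref{est},
\[
|u_n-\hat v^\tau|\le C\sqrt h,\qquad
\|u_n(\cdot,t)\|_{W_2^1(0,\ell)}\le C,\qquad
\|\partial_tu_n\|_{L_2(D)}\le C .
\]
In particular, $\phi=u_n(\cdot,t)-u_n(\cdot,s)$ satisfies
$\|\phi\|_{L_2}\le C|t-s|^{1/2}$. The inequality
$\|\phi\|_{L_\infty}^2\le\ell^{-1}\|\phi\|_{L_2}^2
+2\|\phi\|_{L_2}\|\phi'\|_{L_2}$ and the $W_2^1$ bound therefore give
\[
|u_n|\le C,\qquad
|u_n(x,t)-u_n(y,s)|\le C\big(|x-y|^{1/2}+|t-s|^{1/4}\big).
\]
By the Arzel\`a--Ascoli theorem, every subsequence of $u_n$ has a further
subsequence converging to some $v\in C(\overline D)\cap W_2^{1,1}(D)$, uniformly
and weakly in $W_2^{1,1}(D)$. The functions $\hat v^\tau$, $v^\tau$, $\tilde v$
differ from $u_n$ by at most $C(h^{1/2}+\tau^{1/4})$, so they also tend to $v$
uniformly. Being bounded in $L_2(D)$, the derivatives $v_x^\tau$ tend weakly to
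$v_x$.

\emph{Step 2: the limit is a weak solution.}
Given $\delta>0$, uniform convergence and \eqref{betan} show that for large $n$
\[
\beta^-(v-\delta)\le\beta_n(\tilde v)\le\beta^+(v+\delta).
\]
Hence a subsequence of $\beta_n(\tilde v)$ converges weakly in $L_2(D)$ to some
$B$, which obeys the same bounds for every $\delta$. Letting $\delta\to0$ gives
$B\in\beta(v)$ a.e. The analogous bounds at $t=0$ show that the step functions
with values $\beta_n(\Phi_i)$ converge boundedly to $\beta(\Phi)$ wherever
$\Phi\notin\{v^1,\dots,v^N\}$, that is, almost everywhere.

Let $\psi\in C^1(\overline D)$ with $\psi(\cdot,T)=0$, and put
$\psi_i(k)=\psi(x_i,t_k)$. Denote by $\psi^\tau,\psi_x^\tau,\psi_t^\tau$ the
step functions equal on $D_{ik}$ to $\psi_i(k-1)$, $\psi_{ix}(k-1)$,
$\psi_{i\bar t}(k)$. They tend uniformly to $\psi,\psi_x,\psi_t$. Take
$\eta=\tau\psi(k-1)$ in \eqref{scheme}, sum over $k$, and sum the $\beta_n$ term
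by parts. Since the discrete coefficients are cell means, we obtain exactly
\begin{multline*}
\int_D\big[-\beta_n(\tilde v)\psi_t^\tau+(av_x^\tau+b\tilde v)\psi_x^\tau
+(c\tilde v-f)\psi^\tau\big]\,dx\,dt\\
=\sum_{i=0}^{m-1}h\beta_n(\Phi_i)\psi(x_i,0)
+\sum_{k=1}^n\tau\big[p_k\psi(\ell,t_{k-1})-g_k^n\psi(0,t_{k-1})\big].
\end{multline*}
Each term pairs a factor converging weakly in $L_2$ with one converging
uniformly, so in the limit we get \eqref{weak}. By density, \eqref{weak} holds
for all admissible $\psi$.

\emph{Step 3: conclusion.}
By Lemma~\ref{unique}, $v$ does not depend on the subsequence, so the
convergences of Step 1 hold along the whole sequence. This proves (i). It also
proves (ii), because $\hat v^\tau=u_n$ for $x\le\ell-h$. If $\hat v^\tau$ is
bounded in $W_2^{1,1}(D)$, then (i) forces weak convergence to $v$ in that
space. It is bounded when $h^2=O(\tau)$: on $D_{ik}$ we have
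\begin{equation}\label{vt}
\partial_t\hat v^\tau=v_{i\bar t}(k)+(x-x_i)\,v_{ix\bar t}(k),
\end{equation}
so \eqref{est} gives $\|\partial_t\hat v^\tau\|_{L_2(D)}^2\le C(1+h^2/\tau)$.
This proves (iii). Finally, by (i) the step functions equal to $v_i(n)$ on
$(x_{i-1},x_i)$ tend uniformly to $v(\cdot,T)$. Hence $\I_n([g]_n)\to\J(g)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{existence} and~\ref{convergence}]
Let $g\in\G_R$. By Lemma~\ref{maps}(b), Theorem~\ref{states} applies to
$\Qn(g)$. Thus a continuous weak solution exists, it is unique by
Lemma~\ref{unique}, and $\I_n(\Qn(g))\to\J(g)$.

Now take any $[g]_n\in\G_R^n$ with $\I_n([g]_n)-\I_{n*}\to0$; such sequences
exist because $0\le\I_{n*}<\infty$. By Lemma~\ref{maps}(a), every subsequence of
$g^n$ has a further subsequence converging to some $g_*\in\G_R$, weakly in
$W_2^1(0,T)$ and uniformly. Along it, Theorem~\ref{states} gives (i)--(iii) and
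\[
\J(g_*)=\lim\I_n([g]_n)=\lim\I_{n*}\le\lim\I_n(\Qn(g))=\J(g)
\qquad\text{for every }g\in\G_R .
\]
So $g_*\in\G_*$, and $\I_{n*}\to\J_*$ along this subsequence. The first
subsequence was arbitrary, so the whole sequence $\I_{n*}$ tends to $\J_*$.
\end{proof}

\subsection{Sharpness of the Condition on the Grid}

\begin{proof}[Proof of Proposition~\ref{sharp}]
The coefficient of $\eta_m$ in \eqref{scheme} gives $v_{m-1,x}(1)=p_1$, whatever
the control. By \eqref{vt}, on the cell $D_{m-1,1}$ the function
$\partial_t\hat v^\tau$ is affine in $x$ with slope $(p_1-v_{m-1,x}(0))/\tau$.
The square of an affine function of slope $s$ has integral at least $s^2h^3/12$
over an interval of length $h$. Hence
\[
\|\partial_t\hat v^\tau\|_{L_2(D)}^2\ge
\frac{h^3}{12\tau}\Big(p_1-\frac{\Phi(\ell)-\Phi_{m-1}}h\Big)^2 .
\]
In case (a), the right side is $h^3/(12\tau)$, which tends to infinity. In case
(b), it is $\Lambda_n(\Phi')^2/12$, where
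\[
\Lambda_n(\phi)=\sqrt{\frac h\tau}\int_{\ell-h}^\ell\frac{x-\ell+h}h\,\phi(x)\,dx .
\]
The norms $h/\sqrt{3\tau}$ of these functionals on $L_2(0,\ell)$ are unbounded.
By the uniform boundedness principle, $\Lambda_n(\phi)$ is unbounded for some
$\phi\in L_2(0,\ell)$. Take for $\Phi$ a primitive of $\phi$ that exceeds every
$v^j$ on $[0,\ell]$.
\end{proof}

\end{document}
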